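\documentclass[11pt]{article}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[hmargin=1in,vmargin=1.2in]{geometry}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{rmk}{Remark}[section]
\newtheorem{assumpt}{Assumption}[section]
\numberwithin{equation}{section}

\newcommand{\br}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Op}{O_{\mathbb{P}}}
\newcommand{\fone}{\mathbf{1}}
\newcommand{\av}[1]{\big\langle #1\big\rangle}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{Temporal Drift Identifies Topics:\\ Anchor-Free Minimax Estimation in Dynamic Topic Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
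\maketitle

\begin{abstract}
A topic model determines the span of its topics but not the topics themselves. Recovery guarantees usually close this gap with anchor words, anchor documents, scattering conditions or a parametric law for the topic weights. We show that, in a dynamic corpus, the evolution of the topics closes it. If word probabilities receive small multiplicative shocks that are uncorrelated across topics, then two time windows suffice to recover arbitrary well-conditioned topics from arbitrary well-conditioned document weights. Correlated shocks also suffice, under a rank condition. For the hypergraph topic model of Gao, Ye, Nie and Qu, with $n$ documents per window, $N$ distinct words per document, vocabulary size $p$ and relative drift $\sigma$, we prove that the minimax error for the topics has order
\[
\min\Big\{1,\ \sqrt{\frac{p}{nN}}+\frac1{\sqrt p}+\frac{\sqrt p}{\sigma^2 nN}\Big\},
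\]
provided that $N$ and $nN/p$ are at least logarithmic. A polynomial-time spectral algorithm attains this rate without initialization. Consistent recovery is possible exactly when $\sigma^2nN/\sqrt p\to\infty$, and well below this threshold the drift cannot even be detected. We also obtain the joint minimax rate for topics, weights and repetition intensities, and an anchor-free recovery guarantee for the dynamic topic model of Blei and Lafferty.
\end{abstract}

\section{Introduction}

Dynamic topic models describe how the themes of a corpus, such as a scientific literature or an archive of clinical notes, change over time. Their output is interpreted topic by topic, so the individual topics must be determined by the data. The low-rank structure does not ensure this. When topics overlap and documents are well mixed, a continuum of different topic matrices generates the same distribution.

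Two families of assumptions are commonly used to remove the ambiguity. The first is geometric. It asks for anchor words \citep{arora2012,bing2020,ke2024a,ke2024b}, anchor documents \citep{klopp2023}, or words or documents that are sufficiently scattered toward the boundary of the simplex \citep{huang2016,chen2023}. The second is distributional. It asks for Dirichlet weights \citep{anandkumar2012,nguyen2026} or for independent non-Gaussian factors \citep{rohe2023}. These theories concern a static corpus. The standard dynamic model, in which log word probabilities follow Gaussian random walks \citep{blei2006}, is fitted by approximate Bayesian inference, and we know of no recovery guarantee for it.

\citet{gao2026} recently proposed a dynamic model that separates the occurrence of a word from its repetition, with the aim of distinguishing topics that overlap. They proved local convergence of projected gradient descent. Their analysis needs an anchor document for every active topic in every window, an initial value near the truth, and curvature conditions along the trajectory of the algorithm. Temporal variation has two roles in it. A deviation criterion selects the permutation that links the labels of different windows, and the size of the variation appears in the error bound as a perturbation. This raises a question: can the variation that is used to choose among finitely many permutations also resolve the continuous ambiguity, so that anchors are not needed at all?

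We show that it can, and we determine how much variation is required. The reason is that drift in text is naturally multiplicative. The probability of a word within a topic changes by an amount proportional to that probability. The covariance of a word's displacement therefore depends on the word's coordinates in the true topic basis, and this dependence reveals the basis.

We make three contributions. First, we construct a polynomial-time estimator that recovers the topics of every window from the drift between two of them. The initial topics are deterministic and otherwise arbitrary, and the weights may even be chosen after the drift is realized. Both need only be bounded and well conditioned. Second, we prove matching lower bounds, with no logarithmic gap in the rates. They show that a drift much smaller than the estimation error of an individual word can give the same accuracy as knowing all the document weights. Third, we transfer the upper bound to the model of \citet{blei2006}.

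Our method has predecessors in other fields. Identification through changing variances is classical for uncorrelated sources \citep{pham2001,rigobon2003}. Closest to our treatment of correlated shocks is \citet{xu2026}, who identify dependent sources that are rescaled coordinatewise in several domains; their covariance matrices have the algebraic form of \eqref{eq:Gamma} below. In our problem there is one shock per word, its scaling is the word's own latent position, and it may be far below the noise level. We also borrow the random contraction of Jennrich's algorithm \citep{leurgans1993}, the joint diagonalization of Hessians of a logarithm \citep{yeredor2000}, and the Nystr\"om formula \citep{williams2001}. The detection scale $\sqrt p$ is familiar from two-sample testing \citep{chan2014}.

Section \ref{sec:rep} recalls the hypergraph model and its ambiguity. Section \ref{sec:method} specifies the drift and gives the algorithm. Section \ref{sec:theory} states the results, and Section \ref{sec:conc} discusses their limits. All proofs are in the appendices.

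\section{The Hypergraph Model and Its Ambiguity}\label{sec:rep}

We observe $T\ge2$ windows, each with $n$ documents on $p$ words, and there are $K\ge2$ topics. Following \citet{gao2026}, the count of word $j$ in document $i$ of window $t$ is written as $e_{tij}+r_{tij}$, where $e_{tij}\in\{0,1\}$ records occurrence and $r_{tij}$ records further repetitions. The parameters of window $t$ are the weights $W_t\in\br^{n\times K}$, the occurrence profiles $P_t\in\br^{p\times K}$ and the repetition profiles $A_t\in\br^{p\times K}$. Put
\[
(q_{tij})=W_tP_t^\top,\qquad (\lambda_{tij})=W_tA_t^\top .
\]
Given the parameters, the documents are independent, the $e_{tij}$ are independent Bernoulli$(q_{tij})$ variables, and
\[
r_{ti}\mid(e_{ti},s_{ti})\sim\mathrm{Multinomial}\Big(s_{ti},\ \Big(\frac{\lambda_{tij}e_{tij}}{\sum_l\lambda_{til}e_{til}}\Big)_{j\le p}\Big).
\]
The total $s_{ti}$ may be any randomized function of $e_{ti}$ that vanishes when $e_{ti}=0$. We write $E_t=(e_{tij})\in\{0,1\}^{n\times p}$.

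If $F$ is an invertible $K\times K$ matrix whose columns sum to one, the substitution
\begin{equation}\label{eq:gauge}
(W_t,P_t,A_t)\ \longmapsto\ (W_tF^{-\top},\,P_tF,\,A_tF)
\end{equation}
leaves the law of the data unchanged. If the parameters lie in the interior of their ranges, it is feasible for every $F$ near the identity. Thus the repetition layer does not remove the ambiguity, and neither do additional windows with unrestricted topics. Information about $F$ must come from the manner in which topics change.

\section{Topic Recovery from Drift}\label{sec:method}

\subsection{General Principles}

Let $\pi_j\in\br^K$ be the suitably scaled profile of word $j$ in the first window. A spectral method estimates only $x_j=G\pi_j$, where $G$ is an unknown invertible matrix. Our procedure for finding $G$ rests on three observations.

First, suppose that $\pi_j$ moves to $\pi_j\circ(\fone+\sigma\xi_j)$, where $\circ$ is the entrywise product and $\Cov(\xi_j)=\Omega$. The displacement of $x_j$ then has covariance $\sigma^2\Gamma(x_j)$, where
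\begin{equation}\label{eq:Gamma}
\Gamma(x)=G\diag(G^{-1}x)\,\Omega\,\diag(G^{-1}x)G^\top,\qquad
\det\Gamma(x)=(\det G)^2\det\Omega\prod_{k=1}^K(G^{-1}x)_k^2 .
\end{equation}
The determinant vanishes exactly on the hyperplanes that bound the cone $G\br_+^K$. Anchor methods need words on the boundary of this cone. The polynomial $\Gamma$ can be learned from words in its interior.

Second, when $\Omega$ is diagonal, all weighted averages of the $\Gamma(x_j)$ are diagonal in the same basis. Two averages determine that basis if their ratios are distinct. We prove that a random linear weight always produces distinct ratios when the topics are nonnegative and linearly independent.

Third, no individual displacement has to be estimated accurately. Products of independent noisy copies are unbiased, and averaging them over the vocabulary reduces the noise by a factor $\sqrt p$.

\subsection{Model Specification}

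Fix $\gamma\in(0,1)$. A sparsity parameter $\alpha\in(0,1]$ sets the scale of the occurrence probabilities. Define
\[
N=\alpha p,\qquad M=\alpha n=nN/p .
\]
Up to constants, $N$ is the number of distinct words in a document and $M$ is the number of documents of a window that contain a typical word. The setting of \citet{gao2026} is $\alpha=1$. Let $\Pi_t=P_t/\alpha$ have rows $\pi_{tj}$, and abbreviate $\pi_j=\pi_{1j}$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\sigma_K(\cdot)$ for the $K$th singular value.

\begin{assumpt}[Non-degeneracy]\label{as:nd}
The matrix $\Pi_1$ is deterministic and $\sigma_K(\Pi_1)\ge\gamma\sqrt p$. For every $t$, the entries of $\Pi_t$ lie in $[0,1]$, the rows of $W_t$ are probability vectors, and $\sigma_K(W_t)\ge\gamma\sqrt n$.
\end{assumpt}

\begin{assumpt}[Multiplicative drift]\label{as:drift}
For each $t\ge2$, the rows of $\Pi_t$ are independent and $\E\Pi_t=\Pi_1$. In the last window,
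\[
\pi_{Tj}=\pi_j\circ(\fone+\sigma\xi_j),\qquad \sigma\in(0,1],
\]
where the $\xi_j$ are independent and centered, $\E|\xi_j|^4\le1/\gamma$, and $\Cov(\xi_j)=u_j\Omega$ with $u_j\in[\gamma,1]$ and $\Omega\succeq\gamma I$. At least one of the following holds.
\begin{enumerate}
\item[(U)] \emph{(Uncorrelated shocks)} $\Omega$ is diagonal.
\item[(C)] \emph{(Correlated shocks)} $u_j\equiv1$, and $p^{-1}\sum_j(\pi_j^\top Z\pi_j)^2\ge\gamma\|Z\|_F^2$ for every symmetric $Z$.
\end{enumerate}
\end{assumpt}

The quantities $\sigma$, $\Omega$, $u_j$ and the laws of the shocks are unknown. The matrices $W_t$ and $A_t$ may depend on the drift in any way. Case (U) places no further condition on the topics, and it allows each word and each topic its own volatility. Case (C) allows general correlations, including a component that makes a word fashionable in all topics at once. Its rank condition says that the word profiles do not lie near a quadric cone. Neither case requires any word or document to be near the boundary of its simplex.

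\subsection{Estimation Algorithm}\label{sec:alg}

Put $Y_t=E_t/\alpha$, with rows $Y_{ti}$, and $\sym Z=(Z+Z^\top)/2$.

\begin{enumerate}[label=\textbf{Step \arabic*.},leftmargin=*]
\item \emph{Sketch the words.} Choose a uniformly random set $J$ of $m=\lfloor p/2\rfloor$ words, and let $\av{\cdot}$ denote the average over $j\in J$. Split window $1$ at random into five folds $I_0,\dots,I_4$ of nearly equal size, and window $T$ into two folds $I_5,I_6$. Let $Y^{(v)}$ consist of the rows in fold $I_v$, and let $U_v$ contain the top $K$ left singular vectors of its columns outside $J$. For $j\in J$, set
\[
\tilde x_j^{(v)}=n^{-1/2}U_v^\top Y^{(v)}_{\cdot j}\in\br^K .
\]

\item \emph{Pass to a common frame.} For $v=1,\dots,6$, set
\[
x_j^{(v)}=\av{\tilde x^{(v)}\tilde x^{(0)\top}}^{-1}\tilde x_j^{(v)},\qquad
y_j=x_j^{(5)}-x_j^{(1)},\qquad y_j'=x_j^{(6)}-x_j^{(2)} .
\]

\item \emph{Find the topic basis.} Draw $g\sim\mathcal N(0,I_K)$. In case (U), set
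\[
\hat\Phi=\Big(\sym\av{(g^\top x^{(3)})\,yy'^\top}\Big)\Big(\sym\av{yy'^\top}\Big)^{-1}.
\]
In case (C), define linear maps on symmetric matrices by
\[
\hat{\mathcal G}(Z)=\sym\av{(x^{(3)\top}Zx^{(4)})\,x^{(1)}x^{(2)\top}},\qquad
\hat{\mathcal H}(Z)=\sym\av{(x^{(3)\top}Zx^{(4)})\,yy'^\top},
\]
put $\hat{\mathcal L}=\hat{\mathcal H}\hat{\mathcal G}^{-1}$ and $\hat\varphi(x)=\frac12\log|\det\hat{\mathcal L}(xx^\top)|$, and set
\[
\hat\Phi=-\tfrac12\big(\nabla^2\hat\varphi\big)^{-1}\,\partial_g\nabla^2\hat\varphi
\quad\text{evaluated at }x=\av{x^{(1)}}.
\]
In both cases, the columns of $\hat G$ are unit eigenvectors of $\hat\Phi$.

\item \emph{Estimate the topics.} Let $V_0\in\br^{p\times K}$ have rows $\tilde x_j^{(0)}/m$ for $j\in J$ and zero rows elsewhere. Put $V=V_0\hat G$. Let $\mathcal D_1=I_1$, and for $t\ge2$ let $\mathcal D_t$ be the whole of window $t$. Let $\hat\Sigma_t$ be the average of $Y_{ti}Y_{ti}^\top$ over $\mathcal D_t$ with its diagonal set to zero, and let $\bar Y$ be the average of $Y_{1i}$ over $\mathcal D_1$. Set
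\[
\hat b=(V^\top\hat\Sigma_1V)^{-1}V^\top\bar Y,\qquad
\hat\Pi_t=\hat\Sigma_tV(V^\top\hat\Sigma_tV)^{-1}\diag(\hat b)^{-1}.
\]
Clip the entries of $\hat\Pi_t$ to $[0,1]$, or to $[\gamma,1]$ under Assumption \ref{as:rep} below, and put $\hat P_t=\alpha\hat\Pi_t$.

\item \emph{Estimate the weights and repetition profiles.} Work in one window and omit $t$. Let $\hat w_i$ be the Euclidean projection of $(\hat\Pi^\top\hat\Pi)^{-1}\hat\Pi^\top Y_i$ onto the simplex, and set
\[
\hat\mu_{ij}=\hat w_i^\top\hat\pi_j,\qquad
\hat\kappa_i=\frac1N\sum_j\frac{r_{ij}}{\hat\mu_{ij}},\qquad
\hat a_j=(\hat W^\top\hat W)^{-1}\sum_i\frac{r_{ij}\,\hat w_i}{\alpha\hat\kappa_i\hat\mu_{ij}} .
\]
The rows of $\hat A$ are the $\hat a_j$, with entries clipped to $[\gamma,1/\gamma]$.
\end{enumerate}

If a step is undefined, the algorithm returns arbitrary values in the stated ranges. It uses seven truncated singular value decompositions, matrix products, and linear algebra in dimension at most $K^2$. Its running time is polynomial in $n,p,K,T$. One matrix $V$ serves all windows, so no alignment of labels is needed.

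\section{Theoretical Properties}\label{sec:theory}

\subsection{Error Metrics and Regularity}

With $R$ ranging over permutation matrices, define
\begin{align*}
L_P&=\min_R\max_t\frac{\|\hat P_tR-P_t\|_F}{\alpha\sqrt p},\\
L&=\min_R\max_t\Big\{\frac{\|\hat W_tR-W_t\|_F}{\sqrt n}+\frac{\|\hat P_tR-P_t\|_F}{\alpha\sqrt p}+\frac{\|\hat A_tR-A_t\|_F}{\sqrt p}\Big\}.
\end{align*}
The loss $L$ is a normalized version of the metric of \citet{gao2026}, except that the same permutation must work in every window. The relevant rates are
\[
\eta=\frac1{\sqrt p}\Big(1+\frac1{\sigma^2M}\Big),\qquad
\rho_P=\frac1{\sqrt M}+\eta,\qquad
\rho=\frac1{\sqrt N}+\rho_P .
\]
For the joint loss we also use the boundedness conditions of that paper.

\begin{assumpt}[Repetition layer]\label{as:rep}
The entries of $\Pi_t$ are at least $\gamma$. The entries of $A_t$ lie in $[\gamma,1/\gamma]$, and its columns sum to $p$. Moreover $\gamma\sum_je_{tij}\le s_{ti}\le\gamma^{-1}\sum_je_{tij}$.
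\end{assumpt}

\subsection{Main Results}

Probabilities refer jointly to the drift, the documents and the randomness of the algorithm.

\begin{thm}[Anchor-free recovery]\label{thm:upper}
For every $\delta\in(0,1)$ there is $C=C(K,T,\gamma,\delta)$ with the following property. Suppose that Assumptions \ref{as:nd} and \ref{as:drift} hold and that $\min\{M,N\}\ge C\log(n+p)$. Then the estimator of Section \ref{sec:alg} satisfies:
\begin{enumerate}[label=(\alph*)]
\item $L_P\le C\rho_P$ with probability at least $1-\delta$;
\item if Assumption \ref{as:rep} also holds, $L\le C\rho$ with probability at least $1-\delta$.
\end{enumerate}
\end{thm}

When $\alpha=1$ and $\sigma^2\ge(n\max\{n,p\})^{-1/2}$, part (b) gives $L\lesssim\min\{n,p\}^{-1/2}$. This is the rate of \citet[Corollary 4.1]{gao2026} without its logarithm, and it needs no anchors, initial value or trajectory conditions. The two sets of assumptions are not nested, because we impose a drift model and require all topics to be present in each window.

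The next theorem shows that no term in these rates can be removed.

\begin{thm}[Minimax lower bound]\label{thm:lower}
There are positive constants $\gamma_0,c,C$, depending only on $K$ and $T$, such that the following holds for $\gamma\le\gamma_0$, $\min\{M,N\}\ge C$ and $\sigma\in(0,1]$. Let $\mathcal M$ be the class of models that satisfy Assumptions \ref{as:nd}, \ref{as:drift} and \ref{as:rep}, with both (U) and (C). Then
\[
\inf_{\text{estimators}}\ \sup_{\mathcal M}\ \Prob\big(L_P\ge c\min\{1,\rho_P\}\big)\ge\tfrac14,\qquad
\inf_{\text{estimators}}\ \sup_{\mathcal M}\ \Prob\big(L\ge c\min\{1,\rho\}\big)\ge\tfrac14 .
\]
Moreover, for some model in $\mathcal M$, the law of the data is within total variation distance $C\sigma^2M\sqrt p$ of the law under a model with no drift.
\end{thm}

The three terms of $\rho_P$ have separate causes. The term $M^{-1/2}=\sqrt{p/(nN)}$ would be present even if the weights were known, and it is the optimal rate under anchor words \citep{bing2020,ke2024b}. The term $p^{-1/2}$ arises because the corpus contains only $p$ shocks, however many documents it has. The term $1/(\sigma^2M\sqrt p)$ is the cost of observing those shocks in noise.

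Two consequences stand out. First, if $\min\{M,N\}/\log(n+p)\to\infty$, uniformly consistent recovery is possible if and only if
\[
\sigma^2M\sqrt p=\sigma^2nN/\sqrt p\longrightarrow\infty .
\]
If this quantity tends to zero, no test can reliably tell that the topics have moved. In the minimax sense, identifying the topics thus takes no more drift than detecting a change. Second, if $nN\le p^2$ and $\sigma^2\ge(nN)^{-1/2}$, then $\rho_P\asymp\sqrt{p/(nN)}$, so the absence of anchors costs only a constant factor. For example, when $M=\sqrt p$, a drift of size $p^{-3/8}$ suffices, although an individual word can be estimated only to accuracy $p^{-1/4}$. By comparison, the bound of \citet{chen2023} under sufficient scattering is of order $N^{-1/2}$ up to a logarithm, and does not improve with the number of documents.

\begin{rmk}
Some structure on the drift is necessary. If $\xi_j$ is always a multiple of $\fone$, so that $\Omega$ has rank one, the drift commutes with \eqref{eq:gauge} and the ambiguity remains. If the drift is additive and spherically symmetric, and $K\ge3$, it is invariant under the rotations $F$ that fix $\fone$.
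\end{rmk}

\subsection{The Logistic-Normal Dynamic Topic Model}

In the model of \citet{blei2006}, the topics are the columns of matrices $\beta_t\in\br^{p\times K}$. They are probability vectors with
\[
\beta_{tjk}\propto\beta_{1jk}\exp(g_{tjk}),
\]
where the paths $t\mapsto g_{tjk}$ are independent centered Gaussian random walks with $g_{1jk}=0$ and $\E g_{Tjk}^2=\sigma^2$. The tokens of a document are independent draws from $\beta_tw_{ti}$. We do not need the logistic-normal law that the model places on $w_{ti}$.

\begin{cor}\label{cor:dtm}
Suppose that $\beta_1$ is deterministic, $\max_{j,k}\beta_{1jk}\le1/(\gamma p)$, $\sigma_K(\beta_1)\ge\gamma/\sqrt p$, $\sigma_K(W_t)\ge\gamma\sqrt n$ for all $t$, and $0<\sigma^2\le1/\log p$. Suppose that every document has at least $N$ tokens, where $N\le p$. For every $\delta\in(0,1)$ there is $C=C(K,T,\gamma,\delta)$ such that, if $\min\{N,nN/p\}\ge C\log(n+p)$, a polynomial-time estimator satisfies, after one permutation of the labels,
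\[
\max_{t,k}\sum_j|\hat\beta_{tjk}-\beta_{tjk}|\le C\Big(\sqrt{\frac p{nN}}+\frac1{\sqrt p}+\frac{\sqrt p}{\sigma^2nN}\Big)
\]
with probability at least $1-\delta$.
\end{cor}

The random walk in this model was introduced to describe gradual change. The corollary shows that it also identifies the topics, whatever the law of the weights.

\section{Conclusion}\label{sec:conc}

Multiplicative drift can replace anchors in a dynamic topic model. It determines the topic basis from two windows, it does so at the scale at which it becomes detectable, and a spectral method extracts this information at the minimax rate. Temporal variation, which enters earlier error bounds as a nuisance, here reduces the error.

The results have limits. We treat $K$ as known and $K,T$ as fixed, and we do not track their effect on the constants. The upper bound on the entries of $P_t$ presumes that very frequent words have been removed. The shocks are centered and independent across words, which excludes coordinated trends in vocabulary. The lower bound is proved for the hypergraph model and not for the Gaussian model of Corollary \ref{cor:dtm}. Finally, the sample splitting is designed for analysis, and we have not evaluated the method numerically. The optimal use of a growing number of windows remains open.

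\appendix

\section{Conventions}\label{app:conv}

For the upper bounds, it suffices to prove that the loss is $\Op(\text{rate})$ along every sequence of models in which $K,T,\gamma$ are fixed, $\min\{M,N\}/\log(n+p)\to\infty$, and the rate tends to zero. Indeed, if a bound failed for some $\delta$, then for every integer $k$ there would be a model with $\min\{M,N\}\ge k\log(n+p)$ and $\Prob(\text{loss}>k\cdot\text{rate})>\delta$. The losses are bounded, so the rate would tend to zero along these models, and we would have a contradiction. Along any such sequence, $n,p\to\infty$ and $\eta\to0$.

The positive constants $c,C$ depend only on $K,T,\gamma$. For arrays, $\Op$ refers to the Frobenius norm. A square matrix, or a linear map, is \emph{stable} if it and its inverse are $\Op(1)$.

The proof of Theorem \ref{thm:upper}(a) and all lemmas use only the following properties of the observations and weights. This will matter for Corollary \ref{cor:dtm}.
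\begin{enumerate}
\item[($*$)] Given the parameters, the entries of all the $E_t$ are independent Bernoulli or Poisson variables with means $W_tP_t^\top$. Each $W_t$ has entries in $[0,C]$ and $\sigma_K(W_t)\ge c\sqrt n$. The rows of $W_1$ sum to one.
\end{enumerate}
In particular, $\E(Y_{tij}^2\mid\text{parameters})\le C/\alpha$. We write
\[
\Psi_t=\frac1{|\mathcal D_t|}\sum_{i\in\mathcal D_t}w_{ti}w_{ti}^\top,\qquad
S=\av{\pi\pi^\top},\qquad
B_v=n^{-1/2}U_v^\top W^{(v)},\qquad
G=B_0^{-\top}S^{-1},
\]
where $W^{(v)}$ contains the weights of fold $I_v$.

\section{Proofs of the Main Results}

\subsection{Proof of Theorem \ref{thm:upper}(a)}

Lemmas \ref{lem:sketch}--\ref{lem:unmix} show that $G$ and $\Psi_t$ are stable and that, after permuting the columns of $\hat G$,
\[
V_0=\Op(p^{-1/2}),\qquad V_0^\top\Pi_t=G^{-\top}+\Op(p^{-1/2}),\qquad \hat G=GD+\Op(\eta)
\]
for a stable diagonal matrix $D$. Hence
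\begin{equation}\label{eq:dual}
V=\Op(p^{-1/2}),\qquad D_t:=V^\top\Pi_t=D+\Op(\eta)\quad\text{for every }t.
\end{equation}

Condition on the parameters, the splits and fold $I_0$. This fixes $V_0$ and leaves the documents in $\mathcal D_t$ with their original law. For a fixed vector $z\in\br^p$, the $j$th entry of $\hat\Sigma_tz$ is an average of the independent variables $Y_{tij}\sum_{l\ne j}Y_{til}z_l$. The two factors are independent, so each variable has second moment at most
\[
\frac C\alpha\Big(p+\frac1\alpha\Big)|z|^2\le\frac{Cp|z|^2}\alpha .
\]
Therefore $\E|(\hat\Sigma_t-\E\hat\Sigma_t)z|^2\le Cp^2|z|^2/M$. Also, $\E\hat\Sigma_t$ differs from $\Pi_t\Psi_t\Pi_t^\top$ by a diagonal matrix with bounded entries. Apply these facts to the columns of $V_0$, and then multiply by $\hat G$, whose columns have unit length. This gives
\[
\hat\Sigma_tV=\Pi_t\Psi_tD_t^\top+\Op(\sqrt p\,\rho_P),\qquad
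V^\top\hat\Sigma_tV=D_t\Psi_tD_t^\top+\Op(\rho_P).
\]
Since $D_t$ and $\Psi_t$ are stable and $\rho_P\to0$,
\begin{equation}\label{eq:nystrom}
\hat\Sigma_tV(V^\top\hat\Sigma_tV)^{-1}=\Pi_tD^{-1}+\Op(\sqrt p\,\rho_P).
\end{equation}

The rows of $W_1$ sum to one, so $\bar Y$ has conditional mean $\Pi_1\Psi_1\fone$. Its deviation from this mean is $\Op(\sqrt{p/M})$. By \eqref{eq:dual},
\[
\hat b=(D_1\Psi_1D_1^\top)^{-1}D_1\Psi_1\fone+\Op(\rho_P)=D^{-1}\fone+\Op(\rho_P).
\]
Thus $\diag(\hat b)^{-1}=D+\Op(\rho_P)$, and \eqref{eq:nystrom} yields $\hat\Pi_t=\Pi_t+\Op(\sqrt p\,\rho_P)$. Clipping does not increase the error. \qed

\subsection{Proof of Theorem \ref{thm:upper}(b)}

Fix a window, omit $t$, and use the permutation from part (a). Here $\pi_j$ denotes a row of this window's $\Pi$. Put $\mu_{ij}=w_i^\top\pi_j\in[\gamma,1]$ and
\[
\kappa_i=\frac{s_i}{\sum_l\lambda_{il}e_{il}}\in[\gamma^2,\gamma^{-2}],
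\]
with $\kappa_i=1$ if $e_i=0$. Given $(e_i,s_i)$, the variable $r_{ij}$ is binomial with mean $\kappa_ie_{ij}\lambda_{ij}$. We apply Chernoff's bound first to $E$, and then conditionally to the column sums of $\mathbf r=(r_{ij})$. With probability tending to one, all row sums of $E$ and $\mathbf r$ lie in $[cN,CN]$ and all column sums are at most $CM$. We work on this event. The squared operator norm of a nonnegative matrix is at most the product of its largest row sum and its largest column sum, so
\begin{equation}\label{eq:schur}
\|E\|+\|\mathbf r\|\le C\sqrt{MN}.
\end{equation}
Also $\hat\mu_{ij}\in[\gamma,1]$, so $\hat\kappa_i\in[c,C]$.

\emph{Weights.} Write
\[
Y\hat\Pi=W\Pi^\top\hat\Pi+(Y-W\Pi^\top)\Pi+(Y-W\Pi^\top)(\hat\Pi-\Pi).
\]
The second term has expected squared Frobenius norm at most $Cnp/\alpha$. By \eqref{eq:schur}, $\|Y-W\Pi^\top\|\le C\sqrt{np}$, so the third term is $\Op(p\sqrt n\,\rho_P)$. The matrix $\Pi^\top\Pi/p$ is stable by Lemma \ref{lem:sketch}, and it is within $\Op(\rho_P)$ of both $\Pi^\top\hat\Pi/p$ and $\hat\Pi^\top\hat\Pi/p$. Multiplying by $(\hat\Pi^\top\hat\Pi)^{-1}$ and projecting the rows gives $\hat W=W+\Op(\sqrt n\,\rho)$.

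Put $\chi_i=|\hat w_i-w_i|$ and $\zeta_j=|\hat\pi_j-\pi_j|$. Then $|\chi|=\Op(\sqrt n\,\rho)$, $|\zeta|=\Op(\sqrt p\,\rho)$, and $|\hat\mu_{ij}^{-1}-\mu_{ij}^{-1}|\le C(\chi_i+\zeta_j)$.

\emph{Normalizers.} Let $\kappa_i^\circ=N^{-1}\sum_jr_{ij}/\mu_{ij}$. Given $(e_i,s_i)$, it has variance at most $Cs_i/N^2$ and mean $\kappa_iN^{-1}\sum_je_{ij}\lambda_{ij}/\mu_{ij}$. The factor multiplying $\kappa_i$ has mean one, because $\sum_j\lambda_{ij}=p$, and it has variance at most $C/N$. Hence $\E(\kappa_i^\circ-\kappa_i)^2\le C/N$. Moreover,
\[
|\hat\kappa_i-\kappa_i^\circ|\le C\chi_i+C(\mathbf r\zeta)_i/N .
\]
By \eqref{eq:schur} and $Mp=Nn$, we obtain $|\hat\kappa-\kappa|=\Op(\sqrt n\,\rho)$.

\emph{Repetition profiles.} We have
\[
\Big|\frac1M\sum_i\frac{r_{ij}\hat w_i}{\hat\kappa_i\hat\mu_{ij}}-\frac1M\sum_i\frac{r_{ij}w_i}{\kappa_i\mu_{ij}}\Big|
\le\frac CM\sum_ir_{ij}\big(\chi_i+|\hat\kappa_i-\kappa_i|\big)+C\zeta_j .
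\]
By \eqref{eq:schur}, the right side has Euclidean norm $\Op(\sqrt p\,\rho)$ as a vector indexed by $j$. Given the parameters, the second sum on the left has independent terms. Its mean is $n^{-1}W^\top Wa_j$, and its variance is at most $C/M$ because $\E r_{ij}^2\le C\alpha$. Finally, $\hat W^\top\hat W/n=W^\top W/n+\Op(\rho)$, and $W^\top W/n$ is stable. Thus $\hat A=A+\Op(\sqrt p\,\rho)$. \qed

\subsection{Proof of Theorem \ref{thm:lower}}

\emph{A base model.} Choose a finite subset of $[1/4,1/3]^K$ on which no nonzero quadratic form vanishes identically. Such a set exists because the cube has nonempty interior. Let the rows of $\Pi$ run cyclically through this set. Let the rows of $W$ run cyclically through the rows of $\frac12I+\frac1{2K}\fone\fone^\top$. Take $W_t=W$ for all $t$ and $\Pi_t=\Pi$ for $t<T$. Take all entries of $A_t$ equal to one and $s_{ti}=\sum_je_{tij}$, so that the repetitions carry no information.

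The entries of the $\xi_j$ will be i.i.d., either uniform on $\{-\frac14,0,\frac14\}$ or with density proportional to $(1-16x^2)^2$ on $[-\frac14,\frac14]$. For sufficiently small $\gamma_0$, the base model belongs to $\mathcal M$. So do all its perturbations in which the entries of $\Pi$ and $W$ change by at most a small constant and the rows of $W$ still sum to one. In all these models the occurrence probabilities lie in $[\alpha/8,\alpha/2]$. Distinct columns of $\Pi$ are at distance at least $c\sqrt p$. The identity is therefore the best permutation for comparing two sufficiently small perturbations.

\emph{The terms $M^{-1/2}$ and $N^{-1/2}$.} For $d\ge8$ there are at least $2^{d/8}$ vectors in $\{0,1\}^d$ with pairwise Hamming distances at least $d/8$ \citep[Lemma 2.9]{tsybakov2009}. Take $d=p$, and add $h$ times each such vector to the first column of $\Pi$. The resulting models are separated by $ch$ in the loss $L_P$. Conditionally on the shocks, each Bernoulli observation contributes at most $C\alpha h^2$ to the Kullback--Leibler divergence between two models. The total divergence is at most $CMph^2$. With $h=cM^{-1/2}$, Fano's inequality gives the term $M^{-1/2}$.

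Next take $d=n$, and move mass $h$ from topic $2$ to topic $1$ in the documents of window $1$ that are selected by each vector. The separation in $L$ is $ch$, and the divergence is at most $CNnh^2$. Taking $h=cN^{-1/2}$ gives the term $N^{-1/2}$.

\emph{The term $\eta$.} Let $F$ be the identity matrix with its first column replaced by $(1-h,h,0,\dots,0)^\top$. Compare the base model with the one built from $(WF^{-\top},\Pi F)$ and the same law of shocks. Their first-window topics are separated by $ch$, and the windows $t<T$ have the same law under both.

In window $T$ the columns of $E_T$ are independent under both models. Given $\xi_j$, column $j$ has independent entries with means $\alpha w_i^\top(\pi_j+\sigma H\xi_j)$, where $H$ equals
\[
H_0=\diag(\pi_j)\qquad\text{or}\qquad H_1=F^{-\top}\diag(F^\top\pi_j),
\]
respectively. Note that $\|H_0-H_1\|\le Ch$. Let $d_j^2=\int(\sqrt{f_0}-\sqrt{f_1})^2$ be the squared Hellinger distance between the two laws of column $j$. We claim that one of the two shock laws gives, for all $j$,
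\begin{equation}\label{eq:hell}
d_j^2\le Ch^2\min\{1,\sigma^4M^2\}.
\end{equation}

If $\sigma^2M>1$, use the continuous law. The square root $\psi$ of the density of $\xi_j$ is Lipschitz with compact support. The map $H\mapsto|\det H|^{-1/2}\psi(H^{-1}\cdot)$ is therefore Lipschitz into $L^2(\br^K)$ near $H_0$. Hence the laws of $H_0\xi_j$ and $H_1\xi_j$ have squared Hellinger distance at most $Ch^2$. The data processing inequality gives \eqref{eq:hell}.

If $\sigma^2M\le1$, use the three-point law. Let $\mathbb Q$ be the product of Bernoulli laws with means $q_i=\alpha w_i^\top\pi_j\in[\alpha/4,\alpha/3]$. The densities of the column with respect to $\mathbb Q$ are
\[
f_a(e)=\E\prod_{i=1}^n\Big(1+\frac{\sigma\alpha\,w_i^\top H_a\xi_j}{\sqrt{q_i(1-q_i)}}\cdot\frac{e_i-q_i}{\sqrt{q_i(1-q_i)}}\Big),\qquad a=0,1 .
\]
Products of the standardized coordinates over subsets of $\{1,\dots,n\}$ are orthonormal in $L^2(\mathbb Q)$. The coefficients of $f_0$ and $f_1$ agree on subsets of size zero and one, because $\E\xi_j=0$. We have $|w_i^\top H_a\xi_j|\le1$ and $\sigma^2\alpha^2/(q_i(1-q_i))\le6\sigma^2\alpha$. On a subset of size $k$, the coefficients therefore differ by at most $Ckh(6\sigma^2\alpha)^{k/2}$. Thus
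\[
\|f_0-f_1\|_{L^2(\mathbb Q)}^2\le Ch^2\sum_{k\ge2}\frac{k^2(6\sigma^2M)^k}{k!}\le Ch^2\sigma^4M^2 .
\]
Since $\Prob(\xi_j=0)=3^{-K}$, we have $f_0\ge3^{-K}$. Hence $d_j^2\le3^K\|f_0-f_1\|^2_{L^2(\mathbb Q)}$, which proves \eqref{eq:hell}.

The squared total variation distance between the two models is at most $\sum_jd_j^2$. With $h=c\min\{1,\eta\}$, it is at most $1/4$. Any estimator therefore has $L_P\ge ch$ with probability at least $1/4$ under one of the two models. Taking the largest of the terms obtained, and using $L\ge L_P$, proves both minimax bounds.

\emph{Detection.} If $\sigma^2M\le1$, the same expansion gives $\|f_0-1\|^2_{L^2(\mathbb Q)}\le C\sigma^4M^2$. Summing the Hellinger bounds over $j$ shows that the base model is within total variation distance $C\sigma^2M\sqrt p$ of its version without drift. If $\sigma^2M>1$, the assertion is trivial. \qed

\subsection{Proof of Corollary \ref{cor:dtm}}

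We argue along sequences as in Appendix \ref{app:conv}. Condition on the event that $|g_{tjk}|\le3\sigma\sqrt{\log p}$ for all $t,j,k$. Its probability tends to one, and on it $|g_{tjk}|\le3$. It is a product event, so the paths remain independent, identically distributed and symmetric. Expectations below refer to the conditioned law.

Put $\alpha=N/p$, $N'=\gamma\exp(-3)N$ and
\[
P_{tjk}=N'\beta_{1jk}\frac{\exp(g_{tjk})}{\E\exp(g_{tjk})}.
\]
Then $0\le P_{tjk}\le\alpha$, $\E P_t=P_1$ and $\sigma_K(P_1)\ge c\alpha\sqrt p$. The exponential function is bi-Lipschitz on $[-3,3]$. Hence the variables $\xi_{jk}=\sigma^{-1}\{\exp(g_{Tjk})/\E\exp(g_{Tjk})-1\}$ are i.i.d.\ and centered, with variance at least $c$ and fourth moment at most $C$. So Assumption \ref{as:drift} holds in case (U), with a smaller $\gamma$.

From each document keep an independent Poisson$(N')$ number of tokens. Enough tokens are available in every document, except with probability at most $nT\exp(-cN)\to0$. Up to this total variation error, the retained counts are independent Poisson variables with means
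\[
N'(\beta_tw_{ti})_j=\sum_k\frac{w_{tik}}{Z_{tk}}P_{tjk},\qquad Z_{tk}=\frac1{N'}\sum_jP_{tjk}\in[c,C].
\]
Moreover $Z_{1k}=1$. The weights $w_{tik}/Z_{tk}$ depend on the drift, which is allowed, and they satisfy ($*$). Steps 1--4, applied to the retained counts, therefore give $L_P=\Op(\rho_P)$.

Each column of $\hat P_t-P_t$ has $\ell_1$ norm at most $NL_P$, and each column of $P_t$ has $\ell_1$ norm at least $cN$. Normalizing the columns of $\hat P_t$ to sum to one proves the corollary. \qed

\section{Technical Lemmas}

Let $\mathcal F$ be generated by the parameters, the splits and the columns of the $E_t$ outside $J$. Put $d_j=\pi_{Tj}-\pi_j=\sigma\,\pi_j\circ\xi_j$.

\begin{lem}[Sketches]\label{lem:sketch}
There is an $\mathcal F$-measurable event, with probability tending to one, on which the following hold.
\begin{enumerate}[label=(\roman*)]
\item The matrices $S$, $\Psi_t$, $\Pi_t^\top\Pi_t/p$, $B_v$ and $G$, and their inverses, have norm at most $C$. In case (C), $\av{(\pi^\top Z\pi)^2}\ge c\|Z\|_F^2$ for all symmetric $Z$.
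\item We have $\tilde x_j^{(v)}=B_vz_j^{(v)}$, where $z_j^{(v)}=\pi_j+\fone\{v\ge5\}d_j+\varepsilon_j^{(v)}$. Given $\mathcal F$, the $\varepsilon_j^{(v)}$ are independent over $(j,v)$ and centered, and $\E(|\varepsilon_j^{(v)}|^2\mid\mathcal F)\le C/M$.
\end{enumerate}
In particular, $V_0=\Op(p^{-1/2})$.
\end{lem}

\begin{proof}
An average of bounded numbers over a uniformly random subset of size $k$ differs from the full average by $\Op(k^{-1/2})$. This gives the claims about $S$, $\Psi_t$ and case (C). It also gives $\sigma_K(W^{(v)})\ge c\sqrt n$ and $\sigma_K(\Pi_1')\ge c\sqrt p$, where a prime denotes restriction to the words outside $J$.

The rows of $\Pi_t$ are independent and bounded, so
\[
\Pi_1'^\top\Pi_t'/p=\Pi_1'^\top\Pi_1'/p+\Op(p^{-1/2}).
\]
As $\|\Pi_1'\|\le\sqrt{Kp}$, it follows that $\sigma_K(\Pi_t)\ge\sigma_K(\Pi_t')\ge c\sqrt p$ with probability tending to one.

The columns of $Y^{(v)}$ outside $J$ form a matrix $W^{(v)}\Pi_t'^\top+X$, where $t\in\{1,T\}$ and $X$ is noise. The first term has $K$th singular value at least $c\sqrt{np}$. We use the matrix Bernstein inequality \citep[Theorem 1.6]{tropp2012}. For a sum $X'$ of independent centered $n\times p$ matrices of norm at most one, with $\|\E X'X'^\top\|,\|\E X'^\top X'\|\le b$, it states that
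\[
\Prob(\|X'\|\ge x)\le(n+p)\exp\{-x^2/(2b+2x/3)\}.
\]
It applies to $\alpha X$ with $b=C(M+N)$. In the Poisson case, write each entry as a limit of sums of Bernoulli variables. Thus
\[
\alpha\|X\|=\Op\Big(\sqrt{(M+N)\log(n+p)}+\log(n+p)\Big),
\]
and $\|X\|/\sqrt{np}\to0$ in probability, because $\alpha\sqrt{np}=\sqrt{MN}$. Two applications of Weyl's inequality give
\[
\sigma_K(U_v^\top W^{(v)}\Pi_t'^\top)\ge\sigma_K(W^{(v)}\Pi_t'^\top)-2\|X\|\ge c\sqrt{np}.
\]
Hence $\sigma_K(B_v)\ge c$. The upper bounds in (i) follow from the boundedness of the entries.

For (ii), take
\[
\varepsilon_j^{(v)}=n^{-1/2}B_v^{-1}U_v^\top\big\{Y^{(v)}_{\cdot j}-\E(Y^{(v)}_{\cdot j}\mid\mathcal F)\big\}.
\]
These vectors involve disjoint sets of observations, each observation has conditional variance at most $C/\alpha$, and $U_v$ has orthonormal columns. Finally, $\|V_0\|_F^2=m^{-1}\av{|\tilde x^{(0)}|^2}=\Op(1/p)$.
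\end{proof}

From now on we work on this event. Put $x_j=G\pi_j$, and define $\Gamma$ by \eqref{eq:Gamma}.

\begin{lem}[Moments]\label{lem:mom}
We have $V_0^\top\Pi_t=G^{-\top}+\Op(p^{-1/2})$ for every $t$, and
\[
\av{x^{(1)}}=\av{x}+\Op(p^{-1/2}),\qquad
\av{x^{(1)}\otimes x^{(2)}\otimes x^{(3)}\otimes x^{(4)}}=\av{x^{\otimes4}}+\Op(p^{-1/2}).
\]
Let $f_{0j}=1$, $f_{1j}=x_j^{(3)}$ and $f_{2j}=x_j^{(3)}\otimes x_j^{(4)}$. For $k=0,1,2$,
\begin{equation}\label{eq:mom}
\sigma^{-2}\av{f_k\otimes yy'^\top}=\av{u\,x^{\otimes k}\otimes\Gamma(x)}+\Op(\eta).
\end{equation}
\end{lem}

\begin{proof}
Put $\tau=\sigma+M^{-1/2}$, so that $\tau^2/\sqrt p\le2\sigma^2\eta$. Given $\mathcal F$, all the $z_j^{(v)}$ have bounded second moments. Averages that involve only the drift are controlled by conditioning on $J$, and averages that involve noise are controlled by conditioning on $\mathcal F$. This is why the weights may depend on the drift.

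Chebyshev's inequality gives
\[
V_0^\top\Pi_t=B_0\av{(\pi+\varepsilon^{(0)})\pi_t^\top}=B_0S+\Op(p^{-1/2}),
\]
and $B_0S=G^{-\top}$. For $v\ge1$, put $S_v=\av{z^{(v)}z^{(0)\top}}$. Its conditional mean is $S+\fone\{v\ge5\}\av{d\pi^\top}$, its conditional variance is at most $C/(Mp)$, and $\av{d\pi^\top}=\Op(\sigma/\sqrt p)$. Hence $S_v=S+\Op(\tau/\sqrt p)$. The matrix $B_v$ cancels in Step 2, which leaves
\begin{equation}\label{eq:frame}
x_j^{(v)}=(B_vS_vB_0^\top)^{-1}B_vz_j^{(v)}=G(I+\Delta_v)z_j^{(v)},\qquad
\Delta_v=SS_v^{-1}-I=\Op(\tau/\sqrt p).
\end{equation}
Products of the $z_j^{(v)}$ from distinct folds $v\le4$ are conditionally unbiased for the tensor powers of $\pi_j$, and they have bounded conditional variance. With \eqref{eq:frame}, this proves the two displayed estimates that precede \eqref{eq:mom}.

For \eqref{eq:mom}, put $\hat d_j=z_j^{(5)}-z_j^{(1)}$ and $\hat d_j'=z_j^{(6)}-z_j^{(2)}$. Each has conditional mean $d_j$ and conditional second moment at most $|d_j|^2+C/M$. Also $\av{|d|^4}=\Op(\sigma^4)$. By \eqref{eq:frame},
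\[
G^{-1}y_j=\hat d_j+\Delta_5z_j^{(5)}-\Delta_1z_j^{(1)},
\]
and similarly for $y_j'$. Let $f_{kj}^\circ$ be $1$, $z_j^{(3)}$ or $z_j^{(3)}\otimes z_j^{(4)}$ for $k=0,1,2$. Apply $G^{-1}$ in every tensor coordinate of $\av{f_k\otimes yy'^\top}$ and expand. The leading term is $\av{f_k^\circ\otimes\hat d\hat d'^\top}$.

In every other term, take the norms of the $\Delta_v$ outside the average. What remains is an average of products of norms of vectors from disjoint folds, and the conditional expectation of each product factorizes. The factor $y$ contributes $\Op(\tau)$ when we select $\hat d$, and $\Op(\tau/\sqrt p)$ otherwise. The same holds for $y'$. The factor $f_k$ contributes $\Op(1)$ when we select $f_k^\circ$, and $\Op(\tau/\sqrt p)$ otherwise. Every term other than the leading one is therefore $\Op(\tau^2/\sqrt p)$.

Given $\mathcal F$, the leading term has mean $\av{\pi^{\otimes k}\otimes dd^\top}$ and variance at most
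\[
Cp^{-1}\av{(|d|^2+1/M)^2}=\Op(\tau^4/p).
\]
Given $J$, the average $\av{\pi^{\otimes k}\otimes dd^\top}$ has variance at most $C\sigma^4/p$ and mean
\[
\sigma^2\av{u\,\pi^{\otimes k}\otimes\diag(\pi)\Omega\diag(\pi)}.
\]
Applying $G$ in every coordinate and dividing by $\sigma^2$ proves \eqref{eq:mom}.
\end{proof}

\begin{lem}[The topic basis]\label{lem:unmix}
In either case (U) or case (C), there is a stable diagonal matrix $D$ such that $\hat G=GD+\Op(\eta)$ after a permutation of the columns of $\hat G$.
\end{lem}

\begin{proof}
We first show that there are $\mathcal F$-measurable vectors $b_k$ with $|b_k|\le C$ and $|b_k-b_l|\ge c$ for $k\ne l$ such that
\begin{equation}\label{eq:Phi}
\hat\Phi=G\diag(g^\top b_1,\dots,g^\top b_K)G^{-1}+\Op(\eta).
\end{equation}
Note that $\gamma I\preceq\Omega\preceq CI$ by Assumption \ref{as:drift}. In this proof, $\pi_{jk}$ is the $k$th entry of $\pi_j$.

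\emph{Case (U).} Define
\[
\omega_k=\frac1m\sum_{j\in J}u_j\pi_{jk}^2\in[c,1],\qquad
\nu_k=\frac1{m\omega_k}\sum_{j\in J}u_j\pi_{jk}^2\,\pi_j\in[0,1]^K .
\]
By \eqref{eq:mom} with $k=0$ and $k=1$, the two matrices in Step 3, divided by $\sigma^2$, are
\[
G\diag(\Omega_{kk}\omega_k\,g^\top G\nu_k)G^\top+\Op(\eta)
\qquad\text{and}\qquad
G\diag(\Omega_{kk}\omega_k)G^\top+\Op(\eta).
\]
This gives \eqref{eq:Phi} with $b_k=G\nu_k$.

It remains to separate the $\nu_k$. Fix $k\ne l$. For $j,j'\in J$, put $X=\pi_{jk}\pi_{j'l}$ and $X'=\pi_{j'k}\pi_{jl}$. Writing $\nu_{kl}$ for the $l$th entry of $\nu_k$ and symmetrizing in $(j,j')$, we have
\begin{align*}
\omega_k\omega_l(\nu_{kk}\nu_{ll}-\nu_{kl}\nu_{lk})
&=\frac1{m^2}\sum_{j,j'}u_ju_{j'}(X^3-X^2X')
=\frac1{2m^2}\sum_{j,j'}u_ju_{j'}(X-X')^2(X+X')\\
&\ge\frac{\gamma^2}2\Big(\frac1{m^2}\sum_{j,j'}(X-X')^2\Big)^{3/2}
=\frac{\gamma^2}2\big\{2(S_{kk}S_{ll}-S_{kl}^2)\big\}^{3/2}\ge c .
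\end{align*}
The first inequality uses $X+X'\ge|X-X'|$, which holds by nonnegativity, and Jensen's inequality. The second uses $S\succeq cI$. On the other hand,
\[
\nu_{kk}\nu_{ll}-\nu_{kl}\nu_{lk}=\nu_{kk}(\nu_{ll}-\nu_{kl})-\nu_{kl}(\nu_{lk}-\nu_{kk})\le2|\nu_k-\nu_l| .
\]
Therefore $|b_k-b_l|\ge c$.

\emph{Case (C).} On symmetric matrices, define
\[
\mathcal G(Z)=\av{(x^\top Zx)\,xx^\top},\qquad
\mathcal L(Z)=G\big(\Omega\circ(G^{-1}ZG^{-\top})\big)G^\top,
\]
so that $\Gamma(x)=\mathcal L(xx^\top)$. The map $\mathcal G$ is self-adjoint with quadratic form $\av{(\pi^\top G^\top ZG\pi)^2}$, so it is stable by Lemma \ref{lem:sketch}. Lemma \ref{lem:mom} and the linearity of $\mathcal L$ give
\[
\hat{\mathcal G}=\mathcal G+\Op(\eta),\qquad
\sigma^{-2}\hat{\mathcal H}=\mathcal L\mathcal G+\Op(\eta).
\]
Hence $\sigma^{-2}\hat{\mathcal L}=\mathcal L+\Op(\eta)$.

Let $\ell_k^\top$ be the rows of $G^{-1}$. By \eqref{eq:Gamma}, the function $\varphi=\frac12\log\det\Gamma$ equals $\sum_k\log|\ell_k^\top x|$ plus a constant. At the point $\av{x}$, the $k$th linear form takes the value $\bar\pi_k=m^{-1}\sum_{j\in J}\pi_{jk}$, and $1\ge\bar\pi_k\ge S_{kk}\ge c$. At this point,
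\[
\nabla^2\varphi=-G^{-\top}\diag(\bar\pi_k^{-2})G^{-1},\qquad
\partial_g\nabla^2\varphi=2G^{-\top}\diag(\bar\pi_k^{-3}g^\top\ell_k)G^{-1}.
\]
Thus the formula of Step 3, applied to $(\mathcal L,\av{x})$, gives the leading term of \eqref{eq:Phi} with $b_k=\ell_k/\bar\pi_k$. These vectors are separated, since $|G^\top(b_k-b_l)|\ge\sqrt2$.

The formula is unchanged when $\hat{\mathcal L}$ is rescaled. It is linear in $g$ and rational in the pair consisting of the linear map and the evaluation point. The only matrices inverted in it are $\mathcal L(xx^\top)$ and the Hessian, and both have bounded inverses at $(\mathcal L,\av{x})$. It is therefore Lipschitz, with constant $C|g|$, in a neighborhood of fixed radius of that pair. This proves \eqref{eq:Phi}.

\emph{Eigenvectors.} Since $g$ is a standard Gaussian vector independent of the $b_k$, the smallest gap between the numbers $g^\top b_k$ has reciprocal $\Op(1)$. Apply Gershgorin's theorem to $G^{-1}\hat\Phi G$. With probability tending to one the discs are disjoint, so each contains exactly one eigenvalue. That eigenvalue is real, because the matrix is real and the disc is centered on the real axis. It lies within $\Op(\eta)$ of the corresponding $g^\top b_k$.

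If $z$ is a unit eigenvector of $G^{-1}\hat\Phi G$ for this eigenvalue, the eigenvector equation gives $|g^\top(b_l-b_k)|\,|z_l|=\Op(\eta)$ for $l\ne k$. So $z$ is within $\Op(\eta)$ of a signed $k$th coordinate vector. Multiplying by $G$ and normalizing proves the lemma, with $D_{kk}=\pm|G_{\cdot k}|^{-1}$.
\end{proof}

\end{document}
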